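\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ttheta}{\tilde{\theta}}
\newcommand{\oneb}{\mathbf{1}}

\title{A symmetry proof of the phase transition in learning the sign of local average treatment effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a binary treatment with a strong binary instrument. \citet{zhu} showed that the sign of the local average treatment effect undergoes a phase transition. It agrees with the sign of the IV coefficient when the permitted share of defiers is of smaller order than that coefficient, and it cannot be learned when the share is of larger order.

We give a short proof, with the same hypotheses and constants. We represent a population without defiers so that, on a small subpopulation, one potential treatment is a fair coin independent of the potential outcomes. Turning the coin over creates defiers and leaves the distribution of the data unchanged. The same construction gives the exact boundaries for binary outcomes.
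\end{abstract}

\section{Introduction}

An instrumental variables (IV) coefficient is usually read as a local average treatment effect (LATE). This reading relies on monotonicity: the instrument must not push anyone out of treatment. This paper gives a simple proof of the result of \citet{zhu} on what happens when monotonicity fails slightly.

The data $W_n$ consist of $n$ iid copies of $(Y,D,Z)$. The instrument $Z$ and the potential treatments $D(1),D(0)$ are binary, $D=D(Z)$, and the observed outcome $Y=Y(D)$ is bounded. The distribution of $Z$ is given, with $0<P(Z=1)<1$. The instrument is exogenous throughout.

\begin{assumption}\label{as:exog}
The vector $(Y(1),Y(0),D(1),D(0))$ and the instrument $Z$ are independent.
\end{assumption}

A unit is an always taker, a complier, a defier or a never taker according as $(D(1),D(0))$ equals $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$. Let $a,b,c$ be the shares of the first three types. Let $\mu_1$ and $\mu_2$ be the means of $Y(1)-Y(0)$ among compliers and among defiers. Put
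\[
k_1=E(D\mid Z=1)=a+b,\qquad k_2=E(D\mid Z=0)=a+c,\qquad \kappa=k_1-k_2>0.
\]
The IV coefficient is $\beta=[E(Y\mid Z=1)-E(Y\mid Z=0)]/\kappa$. Taking expectations in
\[
Y(D(1))-Y(D(0))=(D(1)-D(0))(Y(1)-Y(0))
\]
gives $\kappa\beta=b\mu_1-c\mu_2$, the identity of \citet{air}. We use it in the form
\begin{equation}\label{eq:iv}
(\kappa+c)\,\mu_1=\kappa\beta+c\mu_2 .
\end{equation}
Under monotonicity, $c=0$ and so $\mu_1=\beta$. The question is whether the sign of $\mu_1$ can be learned if we only know that $c\le\eta$ for a small $\eta$.

\subsection{Background and summary of the argument}

By Theorem 2 of \citet{zhu}, the answer is yes if $\eta\ll|\beta|$ and no if $\eta\gg|\beta|$. The difficulty lies in Theorem 1 of that paper. Given a model without defiers, one must produce a model with few defiers, the same observable distribution and a LATE of the opposite sign. We prove both theorems in full.

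The original proof specifies the second model through six new distribution functions: two truncations, two mixtures and two differences. It introduces a slack parameter for one of the cutoffs and checks by cases that the differences are distribution functions. It then recomputes the IV coefficient and matches the four conditional distributions of $Y$ given $(D,Z)$.

Our proof replaces these steps by one symmetry. The data never reveal $Y(0)$ for an always taker or $Y(1)$ for a never taker, so these outcomes can be chosen freely. We place the two types on opposite sides of the origin of a line and use this freedom to give mirror-image units the same potential outcomes. Near the origin, $D(1)$ is then a fair coin independent of the outcomes, and we replace it there by $1-D(1)$. Since we only redefine a random variable, no distribution function needs to be checked. Since a reversed fair coin is a fair coin, no mixtures need to be matched. Atoms need no special treatment, so the construction also replaces the separate one that \citet{zhu} uses for binary outcomes.

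\subsection{Related literature}

The LATE framework is due to \citet{ia} and \citet{air}. The closest work is \citet{zhu}. From it we keep the idea of giving defiers high outcomes of always takers and low outcomes of never takers, as well as the short passage from Theorem \ref{thm:equiv} to Theorem \ref{thm:phase}. Our contribution is the construction by symmetry.

Several of its ingredients are familiar. Trading an always taker and a never taker for a complier and a defier preserves treatment rates; see, e.g., Example 1 in \citet{crs}. \citet{dc} cancels defiers against a matching group of compliers in order to interpret $\beta$, and we create such a pair of groups. Assigning a latent group to the tail of an observed distribution is the trimming idea of \citet{hm} and \citet{lee}. Bounds on treatment effects in the presence of defiers are studied by \citet{rr}, \citet{hlm}, \citet{noack}, \citet{kwc} and \citet{pic}. Sharp bounds offer another route to impossibility, but the difficulty then moves into the proof that they are attained.

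We use none of these results. Our only tool is the quantile transform: if $Q(p)=\inf\{y:F(y)\ge p\}$ for a distribution function $F$ and $U$ is uniform on $(0,1)$, then $Q(U)$ has distribution function $F$.

\section{Learning the sign of LATE with few defiers}

A model is $\theta=(a,b,c,H)$, where $H$ gives the distribution of $(Y(1),Y(0))$ for each type. Two models are \emph{observationally equivalent} if they give $(Y,D,Z)$ the same distribution. Let $Q_{1,\theta}$ and $Q_{2,\theta}$ be the quantile functions of $Y$ given $(D,Z)=(1,0)$ and given $(D,Z)=(0,1)$. For these to be defined we need $0<k_2<k_1<1$, which we assume from now on. As in \citet{zhu}, we take $\beta<0$.

\subsection{Bounded outcomes}

Fix $M,\varepsilon_2>0$ and $\varepsilon_1\in(0,1)$. Let $\Theta(\eta)$ consist of the models that have the given values of $k_1,k_2,\beta$ and satisfy
\[
P_\theta(|Y|<M)=1,\qquad |\mu_1(\theta)|\ge|\beta|,\qquad \sign(\mu_1(\theta))=\sign(\mu_2(\theta)),\qquad c\le\eta.
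\]
(When $c=0$, $\mu_2(\theta)$ is read from $H$ and plays no role below.) The monotone models with some overlap in outcomes form the subset
\[
\Theta_*=\left\{\theta\in\Theta(\eta):\ c=0,\ Q_{1,\theta}(1-\varepsilon_1)-Q_{2,\theta}(\varepsilon_1)>\varepsilon_2\right\}.
\]
These are the parameter spaces of \citet{zhu}. The first result says that every point of $\Theta_*$ can be imitated by a model in which the sign of LATE is reversed.

\begin{thm}[\citealp{zhu}, Theorem 1]\label{thm:equiv}
Suppose that
\[
\beta<0,\qquad 0<\eta<\varepsilon_1\min\{k_2,\,1-k_1,\,\kappa\},\qquad 3\kappa|\beta|<\varepsilon_2\eta .
\]
Then each $\theta\in\Theta_*$ has $\mu_1(\theta)=\beta<0$ and is observationally equivalent to some $\ttheta\in\Theta(\eta)$ with $\mu_1(\ttheta)>|\beta|$ and $\mu_2(\ttheta)>|\beta|$.
\end{thm}

In the other direction, a defier reveals $Y(1)$ when $Z=0$ and $Y(0)$ when $Z=1$. By Assumption \ref{as:exog}, both potential outcomes of defiers therefore inherit the bound $M$. Hence (\ref{eq:iv}) gives
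\begin{equation}\label{eq:easy}
(\kappa+c)\,\mu_1(\theta)\le 2M\eta-\kappa|\beta|\qquad\text{for all }\theta\in\Theta(\eta).
\end{equation}

The two facts together give the main theorem. Here $\beta$ and $\eta$ depend on $n$, and $x\ll y$ means $x/y\to0$. A confidence set $CS(W_n)$ is a measurable map from the data to subsets of $\{-1,0,1\}$.

\begin{thm}[Phase transition; \citealp{zhu}, Theorem 2]\label{thm:phase}
Keep $M,\varepsilon_1,\varepsilon_2,k_1,k_2$ fixed, and let $\beta<0$ and $\eta$ tend to zero.

(1) Suppose that $|\beta|\ll\eta$ and $\alpha\in(0,1)$. Every confidence set with
\[
\liminf_{n\to\infty}\inf_{\theta\in\Theta(\eta)}P_\theta\big(\sign(\mu_1(\theta))\in CS(W_n)\big)\ge1-\alpha
\]
also satisfies
\[
\liminf_{n\to\infty}\inf_{\theta\in\Theta_*}P_\theta\big(\{-1,1\}\subset CS(W_n)\big)\ge1-2\alpha .
\]

(2) Suppose that $\eta\ll|\beta|$. For all large $n$, $\sign(\mu_1(\theta))=\sign(\beta)$ at every $\theta\in\Theta(\eta)$.
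\end{thm}

Part (1) is also Corollary 1 of \citet{zhu}. Part (2) is written there as $\liminf_n\inf_{\theta\in\Theta(\eta)}P_\theta(\sign(\mu_1(\theta))=\sign(\beta))=1$. This is the same statement, because the event is not random.

\subsection{Exact boundaries for binary outcomes}

For binary $Y$, the same construction locates the boundary exactly. Define
\[
p_1=P_\theta(Y=D=1\mid Z=0),\qquad p_0=P_\theta(Y=D=0\mid Z=1).
\]

\begin{thm}\label{thm:binary}
Let $\theta$ be a model with $P_\theta(Y\in\{0,1\})=1$, $\beta<0$ and $c\le\eta$.

(1) If $\min\{\eta,p_1,p_0\}\ge\kappa|\beta|$ and $c=0$, then $\theta$ is observationally equivalent to a model $\ttheta$ whose share of defiers is at most $\eta$ and for which $\mu_1(\ttheta)\ge0>\mu_1(\theta)$.

(2) If $\min\{\eta,p_1,p_0\}<\kappa|\beta|$, then $\mu_1(\theta)<0$.
\end{thm}

In case (1), no estimator of $\sign(\mu_1)$ is correct with probability above $1/2$ under both models, whatever the sample size. If $\eta\to0$ while $p_0$ and $p_1$ stay away from zero, the boundary is eventually $\eta=\kappa|\beta|$. If $\eta=k_2\to0$ while $p_0$ stays away from zero, it is eventually $p_1=\kappa|\beta|$, because $p_1\le k_2$. These are the boundaries in Theorems 3 and 4 of \citet{zhu}.

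\appendix

\section{Proofs}

\subsection{Proofs of Theorems \ref{thm:equiv} and \ref{thm:phase}}

The construction is recorded as a lemma, since Theorem \ref{thm:binary} uses it too. Given $\theta$, let
\[
u(s)=Q_{1,\theta}\Big(1-\frac{s}{k_2}\Big)\quad(0<s<k_2),\qquad
v(s)=Q_{2,\theta}\Big(\frac{s}{1-k_1}\Big)\quad(0<s<1-k_1),
\]
and set each function to zero elsewhere.

\begin{lem}\label{lem:flip}
Let $\theta$ have no defiers and let $0<t\le\min\{k_2,1-k_1\}$. Then $\theta$ is observationally equivalent to a model $\ttheta$ with a share $t$ of defiers and $\mu_2(\ttheta)=t^{-1}\int_0^t(u(s)-v(s))\,ds$.
\end{lem}

\begin{proof}
\textbf{Step 1:} place the population on a line.

Let $R$ be uniform on $(k_1-1,k_1)$, an interval of length one. Declare a unit a never taker if $R<0$, an always taker if $0<R<k_2$, and a complier if $R>k_2$. Compliers draw their potential outcomes as under $\theta$. All other units receive
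\[
(Y(1),Y(0))=\big(u(|R|),\,v(|R|)\big).
\]
Draw $Z$ independently of everything else.

This population has the same type shares as $\theta$. Since $\theta$ has no defiers, $Q_{1,\theta}$ is the quantile function of $Y(1)$ among its always takers, and $Q_{2,\theta}$ is that of $Y(0)$ among its never takers. By the quantile transform, we have reproduced both distributions. The other potential outcome of these two types is never observed. So the population is observationally equivalent to $\theta$.

\textbf{Step 2:} turn the coin over.

Define $\ttheta$ by replacing $D(1)$ with $1-D(1)$ on the event $\{|R|<t\}$. Given this event, $D(1)=\oneb\{R>0\}$ is a fair coin independent of $|R|$, and hence of $(Y(1),Y(0))$. The replacement therefore preserves the distribution of $(Y(1),Y(0),D(1))$, which determines that of $(Y,D)$ given $Z=1$. Given $Z=0$, nothing observed has changed. Thus $\ttheta$ is observationally equivalent to $\theta$.

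The defiers of $\ttheta$ are the former always takers with $0<R<t$. Their share is $t$ and their treatment effect is $u(R)-v(R)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:equiv}}]
Let $\theta\in\Theta_*$. Since $c=0$, (\ref{eq:iv}) gives $\mu_1(\theta)=\beta$. Take $\ttheta$ from Lemma \ref{lem:flip} with $t=\eta$. For $0<s<\eta$, both $s/k_2$ and $s/(1-k_1)$ are below $\varepsilon_1$. Quantile functions are nondecreasing, so
\[
\mu_2(\ttheta)\ge Q_{1,\theta}(1-\varepsilon_1)-Q_{2,\theta}(\varepsilon_1)>\varepsilon_2>\frac{3\kappa|\beta|}{\eta}>|\beta|,
\]
where the last step uses $\eta<\kappa$. Observational equivalence preserves $k_1$, $k_2$, $\beta$ and the bound on $Y$. Applying (\ref{eq:iv}) to $\ttheta$ therefore gives
\[
\mu_1(\ttheta)=\frac{\eta\mu_2(\ttheta)-\kappa|\beta|}{\kappa+\eta}>\frac{2\kappa|\beta|}{\kappa+\eta}>|\beta| .
\]
As the share of defiers is $\eta$, these two displays also show that $\ttheta\in\Theta(\eta)$.
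\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:phase}}]
For part (1), let $\alpha_n=\sup_{\theta\in\Theta(\eta)}P_\theta(\sign(\mu_1(\theta))\notin CS(W_n))$, so that $\limsup_n\alpha_n\le\alpha$. For large $n$ the hypotheses of Theorem \ref{thm:equiv} hold. Each $\theta\in\Theta_*$ then has $\mu_1(\theta)<0$ and shares the distribution of $W_n$ with some $\ttheta\in\Theta(\eta)$ that has $\mu_1(\ttheta)>0$. Hence
\[
P_\theta\big(\{-1,1\}\not\subset CS(W_n)\big)\le P_\theta\big(-1\notin CS(W_n)\big)+P_{\ttheta}\big(1\notin CS(W_n)\big)\le2\alpha_n .
\]
The bound is uniform over $\Theta_*$, which proves part (1).

For part (2), the right side of (\ref{eq:easy}) does not depend on $\theta$ and is negative for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:binary}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:binary}}]
Put $t=\min\{\eta,p_1,p_0\}$, and note that $t\le\min\{k_2,1-k_1\}$.

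In part (1), $t\ge\kappa|\beta|>0$, so Lemma \ref{lem:flip} applies. Since $Y$ is binary, $u(s)=1$ for $0<s<p_1$ and $v(s)=0$ for $0<s<p_0$. Hence $\mu_2(\ttheta)=1$. By (\ref{eq:iv}), $(\kappa+t)\mu_1(\ttheta)=t-\kappa|\beta|\ge0$, whereas $\mu_1(\theta)=\beta<0$.

In part (2), each potential outcome of a defier is observed at one value of $Z$, so both are binary. Therefore
\[
c\mu_2(\theta)\le P_\theta\big(D(0)=Y(1)=1,\ D(1)=Y(0)=0\big)\le\min\{c,p_1,p_0\}\le t<\kappa|\beta|,
\]
and (\ref{eq:iv}) gives $\mu_1(\theta)<0$.
\end{proof}

\end{document}
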